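\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ex}{{\rm E}\,}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\re}{{\rm Re}\,}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Nonparametric volatility density estimation\\ for discrete time models with leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the joint density of $p$ consecutive log-volatilities when the volatility may react to past return shocks. For $p\ge2$, smoothness $s$ and leverage $\rho\in[0,1]$ the minimax risk is of order $(\log n)^{-s}+(\rho^2\log(e/\rho))^{s/(s+1)}$, uniformly in $n$ and $\rho$. It is attained without knowledge of $\rho$.

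For the deconvolution kernel estimator we correct the known bias expansion and replace the known variance bound by an asymptotic equality of smaller order. If the recent shocks act linearly, an estimator that uses the signs of the returns converges at the rate $n^{-1/2}$.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be observed log-returns of an asset, modelled as
\begin{equation}\label{model}
X_t=\sigma_tZ_t .
\end{equation}
Throughout, $(\sigma_t,Z_t)_{t\in\mathbb Z}$ is strictly stationary and the model is {\em predictable}. This means that, for some filtration $(\FF_t)$, the volatility $\sigma_t>0$ is $\FF_{t-1}$-measurable, while $Z_t$ is $\FF_t$-measurable, standard normal and independent of $\FF_{t-1}$. The object to be estimated is the density $f$ of $(\log\sigma_1^2,\ldots,\log\sigma_p^2)$. Volatility clustering is a feature of joint distributions, so the case $p\ge2$ is of particular interest.

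The problem was posed by Van Es, Spreij and Van Zanten (2002), cited below as ESZ. They propose a deconvolution kernel estimator $f_{nh}$ with bandwidth $h$ and study it in two classes of models. In the first $(\FF_t)$ is generated by $Z$. In the second the processes $\sigma$ and $Z$ are independent. Their main result, Theorem 4.1, concerns the first class. It states that the bias is of order $h^2$ and that the variance is $O(n^{-1}(h^{2\alpha-\beta}e^{\pi/h})^p)$, where $\alpha$ depends on the kernel and $\beta$ on the mixing rate. Their Theorem 4.2 gives the same for the second class, without the factor $h^{-\beta}$. The resulting mean squared error is $O((\log n)^{-4})$.

The other work that we know of treats either feedback from $Z$ to $\sigma$ or several dimensions. Comte, Dedecker and Taupin (2008) allow general predictable models with $p=1$. They attain adaptively the rates of i.i.d.\ deconvolution, for which see Fan (1991). Masry (1991) treats multivariate deconvolution with independent signal and noise processes. Van Es and Spreij (2009) and Brenner Miguel (2022) estimate multivariate volatility densities in continuous time models without leverage.

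When both features are present, the problem is no longer one of deconvolution, because $\sigma_2$ depends on $Z_1$. In fact the bias statement in Theorem 4.1 of ESZ fails already for $p=2$, see Remark~\ref{counter}. To find what holds instead, we grade all predictable models by their leverage $\rho\in[0,1]$. The value $\rho=0$ gives the second class of ESZ, and $\rho=1$ imposes no restriction.

Our main result, Theorem~\ref{minimax}, says that for $p\ge2$ the minimax risk over densities of smoothness $s$ is of exact order
\[
(\log n)^{-s}+\big(\rho^2\log(e/\rho)\big)^{s/(s+1)} .
\]
The second term is absent for $p=1$. It comes from a lack of identifiability, which occurs for every $\rho>0$, even with i.i.d.\ returns. Theorems~\ref{bias} and~\ref{variance} replace the two halves of the theorem of ESZ. The former gives a valid bias expansion. The latter shows, for all predictable models and under a weaker mixing condition, that neither variance bound of ESZ is attained, and it identifies the true order and constant. Finally, Theorem~\ref{rootn} shows that leverage of a known form is helpful. If the last $p$ shocks enter $\log\sigma_t^2$ linearly, with unknown coefficients of which the first is nonzero, then $f$ can be estimated at the parametric rate.

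\section{Primer on deconvolution and leverage}\label{primer}

Put $Y_t=\log X_t^2$, $\tau_t=\log\sigma_t^2$ and $\zeta_t=\log Z_t^2$, so that $Y_t=\tau_t+\zeta_t$. We write $\phi_g(t)=\int e^{itu}g(u)\,du$. The density $k$ of $\zeta_t$ satisfies
\begin{equation}\label{phik}
\phi_k(t)=\pi^{-1/2}\,2^{it}\,\Gamma(\tfrac12+it),\qquad
|\phi_k(t)|=(\cosh\pi t)^{-1/2}\ge e^{-\pi|t|/2}.
\end{equation}
Let $w$ be a symmetric kernel such that $\phi_w$ vanishes outside $[-1,1]$, and let $w_h(u)=w(u/h)/h$. The deconvolution kernel is the real function
\begin{equation}\label{Kh}
K_h(u)=\frac1{2\pi}\int e^{itu}\,\frac{\phi_w(ht)}{\phi_k(t)}\,dt .
\end{equation}
By Fubini's theorem $\ex K_h(u+\zeta_t)=w_h(u)$, and hence
\begin{equation}\label{cond}
\ex[K_h(Y_t-x)\,|\,\FF_{t-1}]=w_h(\tau_t-x).
\end{equation}
In a product of such kernels at consecutive times, (\ref{cond}) removes the noise from the last factor only.

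For $\rho\in[0,1]$ let $\MM_\rho$ be the class of models, that is, laws of $(\sigma,Z)$, that can be represented with
\begin{equation}\label{lev}
Z_t=\rho\,\eta_t+\sqrt{1-\rho^2}\,W_t .
\end{equation}
Here $(\sigma,\eta)$ is strictly stationary, $\eta_t$ is standard normal and independent of $(\sigma_j,\eta_{j-1})_{j\le t}$, and $W$ is an i.i.d.\ standard normal sequence independent of $(\sigma,\eta)$. Thus future volatility may depend in any way on the part $\rho\eta_t$ of the shock, and on other sources of randomness, but not on $W_t$. These models are predictable, with $\FF_t$ generated by $(\sigma_{j+1},\eta_j,W_j)_{j\le t}$.

The class $\MM_0$ consists of the models with $\sigma$ independent of $Z$, and $\MM_1$ consists of all predictable models. The classes increase with $\rho$, since an independent normal component of $W_t$ can be moved to $\eta_t$. A standard member of $\MM_\rho$ is the model of Harvey and Shephard (1996),
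\begin{equation}\label{hs}
\tau_{t+1}=a_0+a_1\tau_t+a_2\eta_t,\qquad |a_1|<1,\ a_2\ne0,
\end{equation}
in which $\rho$ is the absolute correlation between the return shock and the volatility innovation.

\section{Construction of the estimators}\label{constr}

For $\bx=(x_1,\ldots,x_p)$, with coordinates in chronological order, the estimator of ESZ is
\begin{equation}\label{fnh}
f_{nh}(\bx)=\frac1{n-p+1}\sum_{j=0}^{n-p}\ \prod_{r=1}^pK_h(Y_{j+r}-x_r).
\end{equation}
We write $\bw$ and $\bw_h$ for the $p$-fold products of $w$ and $w_h$.

Leverage adds a bias that grows as $h$ decreases, so the best bandwidth depends on $\rho$. Our second estimator avoids this choice. Write $s=s_0+s_1>0$ with $s_0$ an integer and $0<s_1\le1$. Let $\|f\|_s$ be the sum of the supremum norms of the partial derivatives of orders $0,\ldots,s_0$ and the $s_1$-H\"older constants of those of order $s_0$. Let $w$ be {\em of order $s$}, meaning that $\int|u|^s|w(u)|du<\infty$ and $\int u^jw(u)du=0$ for $1\le j\le s_0$. Given $L>0$, Taylor's formula provides a constant $C_0$ such that
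\begin{equation}\label{C0}
\|\bw_h*f-f\|_\infty\le C_0h^s\qquad\mbox{whenever }\|f\|_s\le L .
\end{equation}
Fix $\gamma\in(0,1)$, put $h_l=2^{-l}$, and let $J$ be the largest integer with $2^J\le\max\{1,\gamma\log n/(2p\pi)\}$. With $[y]_a$ the point of $[-a,a]$ nearest to $y$, define
\begin{equation}\label{fhat}
\hat f_n(\bx)=f_{nh_0}(\bx)+\sum_{l=1}^J\big[f_{nh_l}(\bx)-f_{nh_{l-1}}(\bx)\big]_{2C_0h_{l-1}^s}.
\end{equation}
So a refinement of the bandwidth may change the estimate only by as much as the smoothness of $f$ can explain. The idea of comparing estimators with different bandwidths goes back to Lepski (1990).

Our third estimator is meant for models in which the shocks enter $\tau_t$ through $\sum_{l=1}^p\theta_lZ_{t-l}$. For a standard normal $Z$, $j=0,1$ and $z=\pm1$ put
\[
\mu_j(t,u)=\ex\big[(\sgn Z)^j|Z|^{2it}e^{iuZ}\big],\qquad
\omega(z,t,u)=e^{-u^2/2}\,\frac{\overline{\mu_0(t,u)}+z\,\overline{\mu_1(t,u)}}{|\mu_0(t,u)|^2+|\mu_1(t,u)|^2}.
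\]
The denominator is positive by Lemma~\ref{ode} below. The weight $\omega$ is chosen so that
\begin{equation}\label{weight}
\ex\big[\omega(\sgn Z,t,u)\,|Z|^{2it}e^{iuZ}\big]=e^{-u^2/2}=\ex e^{iuZ}.
\end{equation}
For $\bt,\theta\in\RR^p$ let $t_0=0$ and $u_r=\sum_{l=1}^{p-r}\theta_lt_{r+l}$, $r=0,\ldots,p$, and put
\[
\Psi_j(\bt;\theta)=\exp\Big(i\sum_{r=1}^pt_rY_{j+r}\Big)\prod_{r=0}^p\omega(\sgn X_{j+r},t_r,u_r).
\]
We estimate $\theta$ and $f$ by
\begin{align}
\hat\theta_l&=\frac{\sqrt{\pi/2}}{n-p}\sum_{j=1}^{n-p}Y_{j+p}\sgn X_{j+p-l},\nonumber\\
f_n^*(\bx)&=\frac1{(2\pi)^p}\int_{\RR^p}e^{-i\bt\cdot\bx}\,\frac1{n-p}\sum_{j=1}^{n-p}\Psi_j(\bt;\hat\theta)\,d\bt,\label{fstar}
\end{align}
with $f_n^*=0$ if $\hat\theta_1=0$. We will see that the integral converges, although there is no bandwidth. It is real, because replacing $\bt$ by $-\bt$ conjugates the integrand.

\section{Asymptotics}

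Let $\alpha_j$ be the strong mixing coefficients of the observed process $X$. So $\alpha_j$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over events $E$ determined by $(X_t)_{t\le0}$ and $E'$ determined by $(X_t)_{t\ge j}$. In $\MM_0$ they are bounded by those of $\sigma$. We always assume the kernel condition of ESZ, in the following form.

\medskip\noindent{\bf Condition W.} The function $w$ is real, continuous and symmetric, $\int w=1$ and $\int(1+u^2)|w(u)|du<\infty$. Its transform $\phi_w$ vanishes outside $[-1,1]$, and $\phi_w(1-t)=At^\alpha+o(t^\alpha)$ as $t\downarrow0$, for some $\alpha>0$ and $A\in\RR$.

\medskip\noindent
A smooth even $\phi_w$ with this support that equals one near zero gives a kernel of every order, with $A=0$. The first two theorems describe the estimator (\ref{fnh}). All proofs are in Section~\ref{proofs}.

\begin{thm}\label{bias}
Consider a model in $\MM_\rho$ with bounded density $f$. If $p=1$, then $\ex f_{nh}=w_h*f$. For any $p$, if $0<h\le1$ and $d:=\rho^2h^{-1}\log(e/h)\le1/48$, then
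\begin{equation}\label{biasbound}
|\ex f_{nh}(\bx)-\bw_h*f(\bx)|\le C(1+\|f\|_\infty)\,d,
\end{equation}
where $C$ depends on $p$ and $w$ only. If moreover $f$ has bounded continuous second order partial derivatives, then as $h\to0$, subject to $d\le1/48$,
\begin{equation}\label{biasexp}
\ex f_{nh}(\bx)=f(\bx)+\tfrac12h^2\int\bu^\top\nabla^2f(\bx)\bu\,\bw(\bu)\,d\bu+o(h^2)+O\Big(\frac{\rho^2}h\log\frac eh\Big).
\end{equation}
\end{thm}

\begin{thm}\label{variance}
Consider any predictable model with $\sum_j\alpha_j<\infty$. As $h\to0$, uniformly in $n\ge p$,
\begin{equation}\label{smallo}
\var f_{nh}(\bx)=o\big(\tfrac1n(h^{2\alpha}e^{\pi/h})^p\big).
\end{equation}
Suppose in addition that $A\ne0$, that $\phi_w(1-t)=At^\alpha+O(t^{\alpha+\alpha'})$ for some $\alpha'\in(0,1]$, and that $\ex\max(\tau_1,0)^{2p(\alpha+1)}<\infty$. Then, as $n\to\infty$ and $h\to0$,
\begin{equation}\label{exact}
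\var f_{nh}(\bx)\sim\frac1n\bigg(\frac{A^2\,\Gamma(\alpha+1)^2}{4\pi^2}\ \frac{h^{2\alpha}e^{\pi/h}}{(\log(1/h))^{2\alpha+2}}\bigg)^p .
\end{equation}
If also $nh\to\infty$, then $(f_{nh}(\bx)-\ex f_{nh}(\bx))/(\var f_{nh}(\bx))^{1/2}$ is asymptotically standard normal.
\end{thm}

For the main theorem fix $p\ge1$, $\bx\in\RR^p$, positive numbers $s,L,B$, and $\gamma\in(0,1)$. Let $\PP_\rho$ consist of the models in $\MM_\rho$ with $\|f\|_s\le L$ and $\alpha_j\le Bj^{-\gamma}$ for all $j\ge1$. The mixing coefficients need not be summable. Put
\[
\delta(\rho)=\big(\rho^2\log(e/\rho)\big)^{1/(s+1)},\qquad
R_n(\rho)=\begin{cases}(\log n)^{-s},&p=1,\\ (\log n)^{-s}+\delta(\rho)^s,&p\ge2,\end{cases}
\]
with $\delta(0)=0$.

\begin{thm}\label{minimax}
Let $w$ be of order $s$. There are constants $0<c<C<\infty$ such that for all $n>p$ and all $\rho\in[0,1]$
\[
cR_n(\rho)\le\inf_{T_n}\sup_{\PP_\rho}\ex|T_n-f(\bx)|
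\le\sup_{\PP_\rho}\big(\ex(\hat f_n(\bx)-f(\bx))^2\big)^{1/2}\le CR_n(\rho),
\]
where the infimum is over all estimators based on $X_1,\ldots,X_n$. If $p\ge2$ and $\rho>0$, there are a model in $\PP_0$ and a model in $\PP_\rho$ under which $X$ is i.i.d.\ with the same distribution, and whose values of $f(\bx)$ differ by at least $c\,\delta(\rho)^s$.
\end{thm}

Consistency at a fixed $\rho>0$ therefore requires some structure. The following condition leaves the exogenous part of the volatility, and the effect of shocks older than $p$ periods, unspecified.

\medskip\noindent{\bf Condition F.} We have $\tau_t=\xi_t+\sum_{l=1}^p\theta_lZ_{t-l}$, where $\xi_t$ is $\FF_{t-p-1}$-measurable and $\theta_1\ne0$.

\begin{thm}\label{rootn}
Assume Condition F. For some $\beta\in(0,1)$ let $\sum_j\alpha_j^\beta<\infty$ and $\ex|\tau_1|^{2/(1-\beta)}<\infty$. Then a continuous density $f$ exists and
\[
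\sup_{\bx\in\RR^p}|f_n^*(\bx)-f(\bx)|=O_P(n^{-1/2}).
\]
For each $\bx$, $\sqrt n(f_n^*(\bx)-f(\bx))$ has a centred, possibly degenerate, normal limit distribution.
\end{thm}

\begin{rem}\label{counter}
Take $\sigma_t=|Z_{t-1}|$ and $p=2$. This volatility is predictable for the filtration of $Z$, the process $X$ is $1$-dependent, and $f(\bx)=k(x_1)k(x_2)$. So all hypotheses of Theorem 4.1 of ESZ hold. But $Y_1=\zeta_0+\zeta_1$ and $Y_2=\zeta_1+\zeta_2$, and conditioning on $\zeta_1$ gives
\[
\ex f_{nh}(x,x)=\ex w_h(\zeta_1-x)^2\sim h^{-1}k(x)\int w^2\longrightarrow\infty .
\]
The mean of the estimator has a ridge along the diagonal, although the volatilities are independent. The bias expansion of ESZ remains valid for $p=1$ and for $\rho=0$.
\end{rem}

\begin{rem}
Let $s=2$, as in ESZ, and $p\ge2$. By Theorem~\ref{minimax} a mean squared error $O((\log n)^{-4})$ is attainable on $\PP_{\rho_n}$ if and only if $\rho_n^2=O((\log n)^{-3}/\log\log n)$. By (\ref{biasbound}) and the last assertion of that theorem, the bias of $f_{nh}$ is $O(h^2)$ uniformly on $\PP_\rho$ if and only if $\rho^2\log(e/\rho)=O(h^3)$. The models in our lower bound use randomness other than $Z$, as (\ref{hs}) does. We do not claim that bound for the subclass in which $\sigma_t$ is a function of past values of $Z$ alone.
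\end{rem}

\begin{rem}
The kernel with $\phi_w(t)=(1-t^2)^3$ suggested in ESZ has $\alpha=3$, $A=8$ and $\alpha'=1$. For it (\ref{exact}) is smaller than the better of their two bounds by the factor $(\log(1/h))^{-8p}$. Expanding a deconvolution kernel at the ends of the frequency band is the method of Van Es and Uh (2004, 2005), whose noise has an asymptotically real characteristic function. Here the phase of $\phi_k$ moves the bulk of $K_h$ to $\log(2/h)$, away from the data, and this causes the logarithmic factor. For $p=1$ asymptotic normality with the present noise was studied by Zu (2015). The use of conditioning as in (\ref{cond}) to reduce covariances is taken from Comte, Dedecker and Taupin (2008).
\end{rem}

\begin{rem}
Model (\ref{hs}) with $\rho>0$ satisfies Condition F with $\theta_l=\rho a_2a_1^{l-1}$. Indeed, the process $\eta-\rho Z$ is independent of $Z$ and can be included in every $\FF_t$. The condition is preserved if any independent stationary process is added to $\tau$.

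Under Condition F the density $f$ has a Gaussian convolution factor. For $p=1$ this smoothness gives the bound $n^{-1}\exp(O(\sqrt{\log n}))$ on the mean integrated squared error in Comte, Dedecker and Taupin (2008). Theorem~\ref{rootn} reaches the parametric rate because, given its sign, a normal variable no longer has a smooth density. Harvey and Shephard (1996) used signs to estimate the parameters of (\ref{hs}). The benefit of a known convolution factor in the target is familiar from Berkson error models, see Delaigle (2007).
\end{rem}

\section{Proofs}\label{proofs}

We start with four analytic lemmas. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $h$ or $\rho$. We often use the inequality
\begin{equation}\label{ibr}
|\cov(U,V)|\le4\alpha_j\|U\|_\infty\|V\|_\infty
\end{equation}
for real functions $U$ of $(X_t)_{t\le0}$ and $V$ of $(X_t)_{t\ge j}$, see Ibragimov and Linnik (1971), Theorem 17.2.1.

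\begin{lem}\label{kernel}
Let $a_h=h^\alpha e^{\pi/(2h)}$, $\ell=\log(2/h)$ and $\kappa=A\Gamma(\alpha+1)/(\pi\sqrt2)$. As $h\to0$, uniformly in $u\in\RR$,
\[
\frac{K_h(u)}{a_h}=\kappa\,\re\frac{e^{i(u-\ell+1)/h}}{(\pi/2+i(u-\ell))^{\alpha+1}}+o(1).
\]
If $\phi_w(1-t)=At^\alpha+O(t^{\alpha+\alpha'})$ with $0<\alpha'\le1$, the remainder is $O(h^{\alpha'})$.
\end{lem}

\begin{proof}[\bf Proof]
Put $T=1/h$. Then $K_h(u)=\pi^{-1}\re\int_0^Te^{itu}\phi_w(ht)/\phi_k(t)\,dt$. By (\ref{phik}) the range $t\le T/2$ contributes $O(e^{\pi T/4})$, which is negligible. Stirling's formula gives, as $t\to\infty$,
\[
\phi_k(t)=\sqrt2\,e^{-\pi t/2+i\vartheta(t)}(1+O(1/t)),\qquad\vartheta(t)=t\log(2t)-t .
\]
For $0\le v\le T/2$ we have $\vartheta(T-v)=T(\ell-1)-v\ell+O(hv^2)$. Substituting $t=T-v$, we find that the remaining range contributes to $K_h(u)/a_h$ the real part of
\[
\frac{e^{iT(u-\ell+1)}}{\pi\sqrt2}\int_0^{T/2}\frac{\phi_w(1-hv)}{h^\alpha}\,e^{-v(\pi/2+i(u-\ell))}\big(1+O(h(1+v^2))\big)\,dv .
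\]
Since $|\phi_w(1-hv)|\le C(hv)^\alpha$, the $O$-term contributes $O(h)$. Replacing $h^{-\alpha}\phi_w(1-hv)$ by $Av^\alpha$ costs at most $\int_0^{T/2}|h^{-\alpha}\phi_w(1-hv)-Av^\alpha|e^{-\pi v/2}dv$. This is $o(1)$ by dominated convergence, and $O(h^{\alpha'})$ under the extra assumption. Finally extend the integral to $(0,\infty)$, with an exponentially small error, and use $\int_0^\infty v^\alpha e^{-vz}dv=\Gamma(\alpha+1)z^{-\alpha-1}$ for $\re z>0$.
\end{proof}

\begin{lem}\label{envelope}
If $\chi$ is the inverse Fourier transform of a smooth function $\phi_\chi$ that vanishes outside $[-2,2]$, then $|\chi^{(m)}(u)|\le C3^m/(1+u^2)$ for all $m\ge0$. There is a bounded integrable function $\Omega$ such that $|w^{(m)}|\le3^m\Omega$ for all $m\ge0$.
\end{lem}

\begin{proof}[\bf Proof]
Two integrations by parts give
\[
(1+u^2)|\chi^{(m)}(u)|\le\int\big(|t^m\phi_\chi(t)|+|(t^m\phi_\chi(t))''|\big)dt\le C(1+m^2)2^m\le C3^m .
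\]
If $\phi_\chi=1$ on $[-1,1]$, then $w^{(m)}=w*\chi^{(m)}$. So we can take for $\Omega$ the convolution of $|w|$ with $C/(1+u^2)$.
\end{proof}

The next lemma describes the noise $\zeta_t$ given $\eta_t=v$.

\begin{lem}\label{series}
Let $\rho^2\le1/2$ and let $W$ be standard normal. For all real $t$ and $v$,
\[
\ex\big|\rho v+\sqrt{1-\rho^2}\,W\big|^{2it}=\phi_k(t)\sum_{m=0}^\infty c_m(v)(it)^m,
\]
with real coefficients that satisfy $c_0(v)=1$ and
\[
|c_m(v)|\le\frac{(2\rho^2(1+v^2))^m}{m!},\qquad c_1(v)\ge\rho^2v^2-2\rho^2-\rho^4v^4 .
\]
\end{lem}

\begin{proof}[\bf Proof]
The variable $(\rho v+\sqrt{1-\rho^2}W)^2/(1-\rho^2)$ is noncentral chi-square. So it is distributed as a chi-square variable with $1+2N$ degrees of freedom, where $N$ is Poisson with mean $\lambda=\rho^2v^2/(2(1-\rho^2))$. Given $N$, its moment of order $it$ is $2^{it}\Gamma(\frac12+N+it)/\Gamma(\frac12+N)$. Hence the expectation in the lemma equals $\phi_k(t)F(it)$, where
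\[
F(z)=(1-\rho^2)^z\ \ex\prod_{l=0}^{N-1}\Big(1+\frac{2z}{2l+1}\Big).
\]
As $|\log(1-\rho^2)|\le2\rho^2$, the Taylor coefficients $c_m(v)$ of $F$ are bounded in absolute value by those of $e^{2\rho^2z}\,\ex(1+2z)^N=e^{2(\rho^2+\lambda)z}$. Moreover $c_1(v)\ge-2\rho^2+2P(N\ge1)\ge-2\rho^2+2\lambda-\lambda^2$. It remains to use $\rho^2v^2/2\le\lambda\le\rho^2v^2$.
\end{proof}

\begin{lem}\label{ode}
For all real $t,u$ we have $|\mu_0(t,u)|+|\mu_1(t,u)|\ge c\,e^{-\pi|t|/2}/(1+|u|)$. Consequently $|\partial_u^l\,\omega(\pm1,t,u)|\le Ce^{3\pi|t|-u^2/4}$ for $l=0,1,2$.
\end{lem}

\begin{proof}[\bf Proof]
Fix $t$ and $j$, and let $q(z)=(\sgn z)^j|z|^{2it}e^{-z^2/2}$. The function $zq(z)$ is absolutely continuous with derivative $(1+2it-z^2)q(z)$. Taking Fourier transforms we obtain $\mu_j''+u\mu_j'+(1+2it)\mu_j=0$, where primes denote derivatives in $u$. So $G(u)=e^{u^2/2}\mu_j(t,u)$ solves $G''-uG'=-2itG$. As in the inequality of Kato (1972), on an interval without zeros of $G$ the modulus $M=|G|$ satisfies
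\[
M(M''-uM')=\re\big(\overline G(G''-uG')\big)+|G'|^2-(M')^2=|G'|^2-(M')^2\ge0 .
\]
Thus $e^{-u^2/2}M'(u)$ is nondecreasing on such an interval.

If $j=0$, then $G$ is even, $M(0)=|\phi_k(t)|$ and $M'(0)=0$. If $j=1$, then $G$ is odd and
\[
M'(0+)=|G'(0)|=\sqrt{2/\pi}\,|\Gamma(1+it)|\ge\sqrt{2/\pi}\,|\phi_k(t)|,
\]
because $|\Gamma(1+it)|^2=\pi t/\sinh\pi t\ge1/\cosh\pi t$. In both cases $M$ is positive just to the right of zero and nondecreasing up to its first positive zero. So there is no such zero, and for $u>0$ we get $|\mu_0|\ge|\phi_k(t)|e^{-u^2/2}$ and
\[
|\mu_1|\ge\sqrt{2/\pi}\,|\phi_k(t)|\,e^{-u^2/2}\int_0^ue^{v^2/2}dv\ge\sqrt{2/\pi}\,|\phi_k(t)|\,\frac{1-e^{-u^2/2}}u .
\]
Use the first bound for $u\le1$ and the second for $u>1$. Both moduli are even in $u$, so the first assertion follows from (\ref{phik}). The second follows by the quotient rule, since $|\partial_u^l\mu_j|\le\ex|Z|^l$.
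\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{bias}]
The statement for $p=1$ follows from (\ref{cond}). In general $Y_1,\ldots,Y_p$ are independent given $(\sigma,\eta)$, and by (\ref{Kh}) and Lemma~\ref{series}
\[
\ex[K_h(Y_r-x_r)\,|\,\sigma,\eta]=\sum_{m\ge0}c_m(\eta_r)\,w_h^{(m)}(\tau_r-x_r).
\]
Multiply these series for $r=1,\ldots,p$. The product of the terms with $m=0$ has expectation $\bw_h*f(\bx)$. Put $\nu=6\rho^2/h$, $Q=\sum_{r=1}^p(1+\eta_r^2)$ and $U=\prod_rh^{-1}\Omega((\tau_r-x_r)/h)$. By Lemmas~\ref{envelope} and~\ref{series}, the other terms have a total absolute value of at most
\[
U(e^{\nu Q}-1)\le U\nu Qe^{\nu Q}.
\]
Let $q=8p\log(e/h)$. The assumption on $d$ gives $\nu\le1/8$ and $\nu q=48pd\le p$. Therefore
\[
\ex[U\nu Qe^{\nu Q};\,Q\le q]\le48p\,d\,e^p\,\ex U\le Cd\,\|f\|_\infty .
\]
On the complement we use $U\le Ch^{-p}$ and $e^{\nu Q}\le e^{-q/8}e^{Q/4}$. Since the $\eta_r$ are independent standard normal,
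\[
\ex[U\nu Qe^{\nu Q};\,Q>q]\le C\nu h^{-p}e^{-q/8}\,\ex Qe^{Q/4}\le C\nu\le Cd .
\]
This proves (\ref{biasbound}). Taylor's formula and dominated convergence, applied to $\bw_h*f$, give (\ref{biasexp}).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{variance}]
Let $n'=n-p+1$ and $V_j=a_h^{-p}\prod_{r=1}^pK_h(Y_{j+r}-x_r)$. Then $f_{nh}(\bx)=(a_h^p/n')\sum V_j$, where sums run over $0\le j<n'$. By Lemma~\ref{kernel}, $|V_j|\le C$. Let $\GG_t\subset\FF_t$ be generated by $(X_j)_{j\le t}$, and write
\[
V_j=D_j+\bar V_j,\qquad\bar V_j=\ex[V_j\,|\,\GG_{j+p-1}].
\]
The $D_j$ are martingale differences. Applying (\ref{cond}) to the last factor of $V_j$ shows that $|\bar V_j|\le\eps_h:=C/(ha_h)$, which is exponentially small in $1/h$.

As $\bar V_0$ is $\GG_{p-1}$-measurable, we have $\cov(\bar V_0,\bar V_j)=\cov(\bar V_0,V_j)$ for $j\ge0$. In absolute value this is at most $C\eps_h$, and by (\ref{ibr}) at most $C\eps_h\alpha_{j+2-p}$ if $j\ge p$. Hence
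\begin{equation}\label{split}
\var\sum\bar V_j\le Cn'\eps_h,\qquad\var\sum D_j=n'\big(\ex V_0^2+O(\eps_h^2)\big).
\end{equation}
Since $\ell\to\infty$, Lemma~\ref{kernel} shows that $V_0\to0$ pointwise. So $\ex V_0^2\to0$, and (\ref{smallo}) follows.

Under the additional assumptions, Lemma~\ref{kernel} gives the pointwise convergence
\[
\ell^{2p(\alpha+1)}V_0^2-\kappa^{2p}\prod_{r=1}^p\cos^2\big((Y_r-x_r)/h+\vartheta_h\big)\to0
\]
for certain nonrandom $\vartheta_h$. On the event $\{\max_r(Y_r-x_r)\le\ell/2\}$ the left side is bounded by a constant. On its complement it is $O(\ell^{2p(\alpha+1)})$, and by the moment assumption the complement has probability $o(\ell^{-2p(\alpha+1)})$. So the convergence holds in mean.

The product of squared cosines equals $2^{-p}$ plus a linear combination, with bounded coefficients, of the variables $\exp(i\sum_rt_rY_r)$ with $0\ne\bt\in\{0,\pm2/h\}^p$. Condition on $\FF_{r-1}$, where $r$ is the last index with $t_r\ne0$. This shows that each of them has an expectation of modulus at most $|\phi_k(2/h)|\to0$. We conclude that
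\[
\ex V_0^2\sim(\kappa^2/2)^p\,\ell^{-2p(\alpha+1)}.
\]
In particular $\eps_h=o(\ex V_0^2)$, and (\ref{split}) yields (\ref{exact}).

Let $v_n^2=n'\,\ex V_0^2$. If $nh\to\infty$, then $\ell=O(\log n)$. Thus $\max_j|D_j|/v_n\le C/v_n\to0$, and by (\ref{ibr}) $\var\sum V_j^2\le Cn'=o(v_n^4)$. Since $|D_j^2-V_j^2|\le C\eps_h$, it follows that $\sum D_j^2/v_n^2\to1$ in probability. By Theorem 2.3 of McLeish (1974), martingale differences that tend to zero uniformly and whose squares sum to $1+o_P(1)$ have an asymptotically standard normal sum. This applies to $\sum D_j/v_n$. By (\ref{split}) the centred sum of the $\bar V_j$ is $o_P(v_n)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{minimax}]
{\em The upper bound.} Put $e_l=f_{nh_l}(\bx)-\bw_{h_l}*f(\bx)$. By (\ref{C0}) the number $(\bw_{h_l}-\bw_{h_{l-1}})*f(\bx)$ lies in the interval onto which the $l$th increment in (\ref{fhat}) is projected. Therefore
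\begin{equation}\label{tele}
|\hat f_n(\bx)-f(\bx)|\le C_0h_J^s+|e_0|+\sum_{l=1}^J\min\big\{4C_0h_{l-1}^s,\ |e_l|+|e_{l-1}|\big\}.
\end{equation}
The first term is $O((\log n)^{-s})$. By (\ref{phik}) we have $\|K_h\|_\infty\le Ce^{\pi/(2h)}$. So (\ref{ibr}) and the choice of $J$ give, for $l\le J$,
\[
\var e_l\le Ce^{p\pi/h_l}n^{-\gamma}\le Cn^{-\gamma/2}.
\]
The centred parts of the $e_l$ thus contribute $O((J+1)n^{-\gamma/4})=O((\log n)^{-s})$ to the $L^2$-norm of (\ref{tele}). If $p=1$ or $\rho=0$, then $\ex e_l=0$ and we are done.

Let $p\ge2$ and $\delta=\delta(\rho)$, and note that $\log(e/\delta)\le C\log(e/\rho)$. If $0<\rho\le\rho_0$ with $\rho_0$ small enough, then for $h_l\ge\delta$
\[
\rho^2h_l^{-1}\log(e/h_l)\le C\delta^{s+1}/h_l\le C\delta^s\le1/48 .
\]
Theorem~\ref{bias} gives $\sum_{h_l\ge\delta}|\ex e_l|\le C\delta^{s+1}\sum_{h_l\ge\delta}h_l^{-1}\le C\delta^s$. For the terms with $h_l<\delta$ we use the first entry of the minimum in (\ref{tele}), and these also sum to at most $C\delta^s$. If $\rho>\rho_0$, it suffices to note that the right side of (\ref{tele}) is bounded by a constant.

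\medskip\noindent{\em Preparations for the lower bounds.} Let $g$ be a Cauchy density whose scale is so large that $f_0(\by)=\prod_rg(y_r)$ has $\|f_0\|_s\le L/2$. In the {\em null model} the $\tau_t$ are i.i.d.\ with density $g$ and independent of $Z$. It belongs to $\PP_0$.

Let $0<\delta\le1$. Call a function $H$, depending on $\delta$, {\em admissible} if its partial derivatives of order $j$ are bounded by $C\delta^{s-j}$ for $0\le j\le s_0+1$, with $C$ free of $\delta$. Then $\|H\|_s\le C$, because $\min(\delta^{s_1},\delta^{s_1-1}u)\le u^{s_1}$ for $u\ge0$. The norm also satisfies $\|F_1F_2\|_s\le C\|F_1\|_s\|F_2\|_s$. Hence, for at most $p$ admissible functions $H_r$ and a small fixed $\eps>0$,
\begin{equation}\label{ball}
\Big\|f_0\prod_r(1+\eps H_r)\Big\|_s\le L/2+C\eps\le L .
\end{equation}
For a real function $\psi$ that satisfies the assumption on $\chi$ in Lemma~\ref{envelope}, put $\psi_\delta(y)=\psi((y-x_1)/\delta)$. Let $\varpi(y)=(1+(y-x_1)^2/\delta^2)^{-1}$. By that lemma, and because $1/g$ is a quadratic polynomial,
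\begin{equation}\label{env}
|\psi_\delta^{(m)}|\le C(3/\delta)^m\varpi,\qquad\varpi\,|(1/g)^{(m)}|\le C\qquad(m\ge0).
\end{equation}
It is enough to bound the risk from below by each term of $R_n(\rho)$ separately.

\medskip\noindent{\em The term $(\log n)^{-s}$.} This is a two-point argument of the kind used by Fan (1991). Take $\delta=1/(2\log n)$. Let $\phi_\psi$ be smooth, even, nonnegative, not identically zero, and supported in $1\le|t|\le2$. Then $\psi(0)>0$ and $\int\psi=0$. By (\ref{env}) the function $\delta^s\psi_\delta/g$ is admissible. So for small $\eps$ the function $g_1=g+\eps\delta^s\psi_\delta$ is a density, and by (\ref{ball}) the null model with $g$ replaced by $g_1$ belongs to $\PP_0$. Now $\psi_\delta(x_r)$ equals $\psi(0)$ if $x_r=x_1$ and tends to zero otherwise. Hence the two values of $f(\bx)$ differ by at least $c\delta^s$ for large $n$.

Stirling's formula in the strip $|{\rm Im}\,t|\le1/4$ and Cauchy's estimate give $|\phi_k(t)|+|\phi_k'(t)|\le Ce^{-|t|}$ for real $t$. The Fourier transform $\Phi$ of $(g_1-g)*k$ thus satisfies $|\Phi|+|\Phi'|\le Ce^{-|t|}1_{\{|t|\ge1/\delta\}}$. By the Cauchy--Schwarz inequality and Parseval's identity,
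\[
\|(g_1-g)*k\|_1\le C(\|\Phi\|_2+\|\Phi'\|_2)\le Cn^{-2}.
\]
In both models the signs of the $X_t$ are independent fair signs, independent of $Y$. So the laws of $(X_1,\ldots,X_n)$ are at total variation distance at most $C/n$, and the two risks of any estimator add up to at least $c\delta^s(1-C/n)$. This gives the bound for large $n$. It extends to all $n>p$ because the minimax risk is nonincreasing in $n$.

\medskip\noindent{\em The term $\delta(\rho)^s$.} Let $p\ge2$ and $\delta=\delta(\rho)$. We prove the last assertion of the theorem, which implies the risk bound by the triangle inequality. Since the classes increase with $\rho$, we may assume that $\rho$ is small. We will let a rare large value of $|\eta_t|$ steer $\tau_{t+1}$ towards $x_2$, and cancel its effect on $X_t$ exactly by a change in the accompanying distribution of $\tau_t$.

Let $b_0$ be smooth and supported in $[-1,1]$, with $0\le b_0\le1$ and $b_0(0)=1$. Put $b(y)=b_0((y-x_2)/\delta)$ and $\bar b=\int bg$, so that $c\delta\le\bar b\le C\delta$. For a standard normal $\eta$ define
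\[
I=\{v:v_1<|v|\le v_2\},\qquad P(|\eta|>v_1)=2\bar b,\quad P(|\eta|>v_2)=\bar b .
\]
Then $P(\eta\in I)=\bar b$. As $\rho\to0$, both $v_1^2$ and $v_2^2$ are asymptotic to $2\log(1/\delta)$, which is of exact order $\log(e/\rho)$. So $c\delta^{s+1}\le\rho^2v^2\le C\delta^{s+1}$ on $I$. By Lemma~\ref{series} the numbers $\bar c_m=\ex[c_m(\eta)\,|\,\eta\in I]$ satisfy
\begin{equation}\label{cbar}
\bar c_0=1,\qquad\bar c_1\ge c\,\delta^{s+1},\qquad|\bar c_m|\le(C\delta^{s+1})^m/m! .
\end{equation}

This time choose $\psi\ge0$ with $\psi'(0)\ne0$. A suitable translate of the square of a nonzero real function with smooth transform supported in $[-1,1]$ will do. Define
\[
\tilde\psi=\sum_{m\ge0}(-1)^m\bar c_m\psi_\delta^{(m)},\qquad\Delta=\psi_\delta-\tilde\psi .
\]
By (\ref{env}) and (\ref{cbar}) the series and its derivatives converge uniformly and in $L^1$, and for $0\le j\le s_0+1$
\begin{equation}\label{Delta}
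|\Delta^{(j)}|\le C\delta^{s-j}\varpi,\qquad|\Delta(x_1)|=\big|\bar c_1\psi'(0)/\delta+O(\delta^{2s})\big|\ge c\,\delta^s .
\end{equation}
Moreover $\phi_{\tilde\psi}(t)=\phi_{\psi_\delta}(t)\sum_m\bar c_m(it)^m$. Put
\[
\Lambda(y,v)=\frac{\psi_\delta(y)1_I(v)/\bar b-\tilde\psi(y)}{g(y)} .
\]
Let $\tau,\eta,W$ be independent, with $\tau$ of density $g$ and $\eta,W$ standard normal. Let $X=e^{\tau/2}(\rho\eta+\sqrt{1-\rho^2}W)$. By Lemma~\ref{series},
\[
\ex[\Lambda(\tau,\eta)|X|^{2it}]=\phi_{\psi_\delta}(t)\phi_k(t)\sum_m\bar c_m(it)^m-\phi_{\tilde\psi}(t)\phi_k(t)=0
\]
for all $t$. So the finite signed measure $\ex[\Lambda(\tau,\eta);X\in\cdot\,]$ has zero image under $x\mapsto\log x^2$. It is also symmetric, since $\Lambda$ is even in $v$. Hence it vanishes, that is,
\begin{equation}\label{null}
\ex[\Lambda(\tau,\eta)\,|\,X]=0 .
\end{equation}

Consider now
\[
q(y'\,|\,y,v)=g(y')\big\{1+\eps\Lambda(y,v)(b(y')-\bar b)\big\}.
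\]
It integrates to one in $y'$. Since $\psi_\delta\ge0$ and $0\le b\le1$, we have $\Lambda(y,v)(b(y')-\bar b)\ge-(\psi_\delta(y)+|\tilde\psi(y)|)/g(y)\ge-C$. So $q$ is a transition density for small fixed $\eps$. Define a Markov chain $(\tau_t,\eta_t)$ by drawing $\tau_{t+1}$ from $q(\cdot\,|\,\tau_t,\eta_t)$ and then an independent standard normal $\eta_{t+1}$. By (\ref{null}) the product of $g$ and the standard normal law is invariant. Take the stationary chain and an independent sequence $W$, and define $Z$ by (\ref{lev}). This is a model in $\MM_\rho$.

We claim that $X_1,\ldots,X_{t-1},\tau_t$ are independent for every $t\ge1$. This is trivial for $t=1$. If it holds for $t$, then by construction $(X_t,\tau_{t+1})$ is independent of $(X_1,\ldots,X_{t-1})$. By (\ref{null}) the conditional density of $\tau_{t+1}$ given $X_t$ is $g$, so the claim holds for $t+1$. Thus $X$ is i.i.d., with the same distribution as in the null model. In particular all $\alpha_j$, $j\ge1$, are zero.

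Since $\ex\Lambda(y,\eta)=\Delta(y)/g(y)$, the density of $(\tau_1,\ldots,\tau_p)$ is
\[
f_1(\by)=f_0(\by)\prod_{r=1}^{p-1}\big(1+\eps H(y_r,y_{r+1})\big),\qquad H(y,y')=\frac{\Delta(y)}{g(y)}\,(b(y')-\bar b).
\]
By (\ref{env}) and (\ref{Delta}) the function $H$ is admissible, so by (\ref{ball}) the model belongs to $\PP_\rho$. Also $|H(x_1,x_2)|\ge c\delta^s$. If $(x_r,x_{r+1})\ne(x_1,x_2)$, then $\Delta(x_r)=O(\delta^{s+2})$ or $b(x_{r+1})-\bar b=O(\delta)$, and in either case $H(x_r,x_{r+1})=o(\delta^s)$. The other pairs all contribute the same value $H(x_1,x_2)$. Therefore $|f_1(\bx)-f_0(\bx)|\ge c\delta^s$ for small $\rho$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{rootn}]
For $1\le r\le p$ the variable $\xi_r^*=\xi_r+\sum_{l=r+1}^p\theta_lZ_{r-l}$ is $\FF_{-1}$-measurable. So the vector $\xi^*$ is independent of $Z_0,\ldots,Z_p$. We have $\sum_{r=1}^pt_r\tau_r=\bt\cdot\xi^*+\sum_{r=0}^pu_rZ_r$, and hence
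\[
\Psi_0(\bt;\theta)=e^{i\bt\cdot\xi^*}\prod_{r=0}^p\omega(\sgn Z_r,t_r,u_r)\,|Z_r|^{2it_r}e^{iu_rZ_r}.
\]
By (\ref{weight}), $\ex\Psi_0(\bt;\theta)$ is the characteristic function $\phi(\bt)$ of $(\tau_1,\ldots,\tau_p)$.

Let $\Theta$ be a compact set of parameters with nonzero first coordinate. The map $\bt\mapsto(u_0,\ldots,u_{p-1})$ is triangular, with that coordinate on the diagonal. So $\sum_ru_r^2\ge c|\bt|^2$ uniformly on $\Theta$. By Lemma~\ref{ode}, $\Psi_j(\bt;\cdot)$ and its partial derivatives of orders one and two are then bounded on $\Theta$ by $Ce^{-c|\bt|^2}$, whatever the data. It follows that (\ref{fstar}) is well defined, and that $\phi$ is integrable, so that a continuous $f$ exists. From now on $\Theta$ is a small closed ball centred at $\theta$.

We use Theorem 18.5.3 of Ibragimov and Linnik (1971). It says that a stationary sequence with a finite moment of order $2/(1-\beta)$, whose mixing coefficients have summable $\beta$th powers, satisfies the central limit theorem with norming $\sqrt n$ and a finite, possibly zero, limit variance. This applies to functions of $(X_j,\ldots,X_{j+p})$. By Condition F, $\ex[Y_t\sgn X_{t-l}]=\theta_l\,\ex|Z_0|=\theta_l\sqrt{2/\pi}$ for $1\le l\le p$. So $\hat\theta-\theta=O_P(n^{-1/2})$. On the event $\hat\theta\in\Theta$,
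\[
\sup_\bx|f_n^*(\bx)-f(\bx)|\le\int\Big|\frac1{n-p}\sum_j\Psi_j(\bt;\theta)-\phi(\bt)\Big|\,d\bt+C|\hat\theta-\theta| .
\]
By (\ref{ibr}) the integrand has expectation at most $Cn^{-1/2}e^{-c|\bt|^2}$. This proves the uniform rate.

Finally fix $\bx$ and let $S_j(\theta')=(2\pi)^{-p}\int e^{-i\bt\cdot\bx}\Psi_j(\bt;\theta')\,d\bt$. This function and its first two derivatives are bounded on $\Theta$ by a constant, and $\ex S_j(\theta)=f(\bx)$. Taylor's formula and the law of large numbers for $\nabla S_j(\theta)$ give
\[
f_n^*(\bx)-f(\bx)=\frac1{n-p}\sum_j\big(S_j(\theta)-f(\bx)\big)+(\hat\theta-\theta)\cdot\ex\nabla S_0(\theta)+o_P(n^{-1/2}).
\]
The two leading terms together form the average of a fixed centred function of $(X_j,\ldots,X_{j+p})$ with a finite moment of order $2/(1-\beta)$. The same central limit theorem completes the proof.
\end{proof}

\section*{References}

\begin{verse}

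Brenner Miguel, S.\ (2022), Volatility density estimation by multiplicative deconvolution, arXiv:2210.00054.

Comte, F., Dedecker, J.\ and Taupin, M.-L.\ (2008), Adaptive density estimation for general ARCH models, {\em Econometric Theory} {\bf 24}, 1628--1662.

Delaigle, A.\ (2007), Nonparametric density estimation from data with a mixture of Berkson and classical errors, {\em Canad.\ J.\ Statist.} {\bf 35}, 89--104.

Van Es, B.\ and Spreij, P.\ (2009), Multivariate nonparametric volatility density estimation, arXiv:0910.4337.

Van Es, B., Spreij, P.\ and Van Zanten, H.\ (2002), Nonparametric volatility density estimation for discrete time models, arXiv:math/0206142. (All our statements about this paper refer to this version.)

Van Es, A.J.\ and Uh, H.-W.\ (2004), Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary, {\em J.\ Nonparametr.\ Stat.} {\bf 16}, 261--277.

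Van Es, A.J.\ and Uh, H.-W.\ (2005), Asymptotic normality of kernel type deconvolution estimators, {\em Scand.\ J.\ Statist.} {\bf 32}, 467--483.

Fan, J.\ (1991), On the optimal rates of convergence for nonparametric deconvolution problems, {\em Ann.\ Statist.} {\bf 19}, 1257--1272.

Harvey, A.C.\ and Shephard, N.\ (1996), Estimation of an asymmetric stochastic volatility model for asset returns, {\em J.\ Bus.\ Econom.\ Statist.} {\bf 14}, 429--434.

Ibragimov, I.A.\ and Linnik, Yu.V.\ (1971), {\em Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff.

Kato, T.\ (1972), Schr\"odinger operators with singular potentials, {\em Israel J.\ Math.} {\bf 13}, 135--148.

Lepski, O.V.\ (1990), On a problem of adaptive estimation in Gaussian white noise, {\em Theory Probab.\ Appl.} {\bf 35}, 454--466.

Masry, E.\ (1991), Multivariate probability density deconvolution for stationary random processes, {\em IEEE Trans.\ Inform.\ Theory} {\bf 37}, 1105--1115.

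McLeish, D.L.\ (1974), Dependent central limit theorems and invariance principles, {\em Ann.\ Probab.} {\bf 2}, 620--628.

Zu, Y.\ (2015), A note on the asymptotic normality of the kernel deconvolution density estimator with logarithmic chi-square noise, {\em Econometrics} {\bf 3}, 561--576.

\end{verse}

\end{document}
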